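# THE EXACT HORIZON OF THE GREEN'S FUNCTION METHOD FOR DOUBLE BARRIER OPTIONS WITH ANALYTIC BOUNDARIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alobaidi and Mallier proposed pricing an option between two curved barriers by finding a European pay-off whose value on the barriers equals the rebates. We determine how far from expiry this can be done when the logarithms of the barriers are entire functions of time. There is a positive horizon, depending only on the ratio of the barriers, up to which their integral equations are solvable for every bounded pay-off and all entire rebates. Beyond it they have no solution for generic rebates. With zero rebates and any given non-zero pay-off, they have none for generic barriers with the same ratio. If the logarithm of the ratio is a polynomial, the horizon is infinite exactly when that polynomial has degree at most two and non-negative coefficients.

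**A.M.S. (MOS) Subject Classification Codes.** 35K05, 44A10, 45D05, 91G20.

**Key Words and Phrases.** barrier options, static hedging, method of images, integral equations, analytic continuation

## 1. Introduction

In the Black-Scholes model, a double knock-out option can often be valued by replacing it with a European option. The European pay-off agrees with that of the barrier option between the barriers. Outside them it is chosen so that the European option is worth exactly the rebate whenever a barrier is hit. Such a pay-off gives both a pricing formula and a static hedge, since the two options have the same value until the first hit.

For flat barriers this is the method of images, used for hedging in [6]. For barriers which are exponential in time, and so straight in the logarithm of the price, the images lead to the formula of [11]. Alobaidi and Mallier [1] proposed the same approach for general curved barriers and rebates. They derived a pair of integral equations for the unknown pay-off and treated flat barriers by Laplace transforms, but did not settle whether the equations have a solution in the curved case.

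Related existence questions have been studied for a single barrier. Exact hedges for a flat barrier were constructed in [7] for time-homogeneous diffusions and in [4] for a class of Lévy processes. In [3] it was shown that a correction supported in a given bounded interval yields approximate hedges, but in general not exact ones. The inverse method of images [8,12] asks which single curves arise from a positive measure of images, and reflection principles for parabolic equations with analytic data go back to [9]. For two curved barriers, the price can be found from Volterra equations in time [13], and one can hedge with a continuum of maturities [2]. Neither method produces a single European pay-off.

In the present study we find the exact range of the approach of [1] for analytic data. Let $w$ be the logarithm of the ratio of the barriers. The range is governed by the level curves of $\operatorname{Re}\int w^{-2}dt$ for *complex* times, and it can be finite even when the barriers move steadily apart. For instance, if $w=e^t$, where $t$ is the scaled time to expiry, the horizon is $3\pi/2$. We also construct entire barriers, arbitrarily close to flat ones, for which the method fails arbitrarily near expiry for every call struck between the barriers.

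Section 2 contains the main theorem, its proof and the examples. Section 3 discusses the scope of the results.

## 2. Analysis

### 2.1 Formulation and main result

Let $S$ be the price of the underlying, $\tau$ the time to expiry, and $\sigma,r,D_0$ the constant volatility, interest rate and dividend yield. The substitution

$$V=S^{\nu}e^{-(r+\nu^2\sigma^2/2)\tau}u(x,t),\qquad x=\log S,\quad t=\frac{\sigma^2\tau}2,\quad \nu=\frac12+\frac{D_0-r}{\sigma^2}$$

turns the Black-Scholes equation [5] into $u_t=u_{xx}$. The barriers become $x=a(t)$ and $x=b(t)$. We write $w=b-a$, use a subscript $0$ for the values of $a,b,w$ at $t=0$, and assume $w_0>0$. In these variables the pay-off is a bounded measurable function $f$ on $I=(a_0,b_0)$, and the rebates are $R_a(t)$ and $R_b(t)$. A European pay-off $v$ has the value

$$Gv(x,t)=\frac1{\sqrt{4\pi t}}\int_{-\infty}^\infty e^{-(x-z)^2/4t}\,v(z)\,dz. \tag{2.1}$$

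For $0<T\le\infty$, we call $v$ a *hedge on* $(0,T)$ if $v=f$ on $I$, the integral (2.1) converges absolutely for $0<t<T$, and

$$Gv(a(t),t)=R_a(t),\qquad Gv(b(t),t)=R_b(t),\qquad 0<t<T. \tag{2.2}$$

These are the equations (2.8) of [1]. If $v$ is a hedge, then $Gv$ is holomorphic on $\mathbb C\times D_T$, where

$$D_T=\{t:\operatorname{Re}(1/t)>1/T\}$$

is the disc with diameter $(0,T)$, or the right half-plane if $T=\infty$.

Fix a simply connected domain $W\ni0$, symmetric about the real axis. The main case is $W=\mathbb C$. Let $\mathcal A$ be the Fréchet space of functions holomorphic in $W$ and real on the real axis, with the topology of locally uniform convergence. We assume throughout that $a,b,R_a,R_b\in\mathcal A$.

Let $W^*$ be $W$ with the zeros of $w$ removed. Borrowing a term from [14], we call a piecewise $C^1$ path $\gamma$ in $W^*$ *progressive* if

$$\operatorname{Re}\frac{\gamma'}{w(\gamma)^2}>0,$$

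with both one-sided derivatives satisfying this at corners. A point $t$ is *accessible* if the segment $[0,t]$ lies in $W^*$ and is homotopic there, with fixed ends, to a progressive path. Define

$$T^*=\sup\{T:\text{every point of }D_T\text{ is accessible}\}. \tag{2.3}$$

This depends only on $w$ and $W$.

**Theorem 1.** *We have $T^*>0$, and the following hold.*

(a) *If $T\le T^*$, then for every bounded $f$ and all $R_a,R_b\in\mathcal A$ there is a hedge on $(0,T)$. It is unique up to null sets, and $v(z)=O(e^{z^2/4T'})$ for every $T'<T$.*

(b) *If $T>T^*$ and $D_T\subset W$, then for any fixed $a,b,f,R_b$, the rebates $R_a$ which admit a hedge on $(0,T)$ form a meagre subset of $\mathcal A$.*

(c) *Suppose that $T>T^*$, $D_T\subset W$, the rebates are zero, and $f$ is not almost everywhere zero. Then the functions $\beta$ for which the barriers $a+t\beta$ and $b+t\beta$ admit a hedge on $(0,T)$ form a meagre subset of $\mathcal A$.*

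In particular, when $D_T\subset W$, the equations (2.2) are solvable for all pay-offs and rebates if and only if $T\le T^*$.

### 2.2 Progressive paths

Let $X$ be the universal cover of $W^*$, with base point $o$ over $0$. On $X$ put

$$\phi=\int_o\frac{dt}{w^2},\qquad h=\operatorname{Re}\phi.$$

The map $\phi$ is locally conformal, and $h$ increases along progressive paths. Let $P$ be the set of end points of non-constant progressive paths from $o$. A segment $[0,t]\subset W^*$ has an accessible end exactly when its lift ends in $P$.

A *leaf* is a component of a level set of $h$, and $\Gamma$ denotes the leaf through $o$. The leaves are the trajectories of $\dot t=iw^2$, along which $\operatorname{Im}\phi$ increases at unit speed. Each leaf is a properly embedded curve in a simply connected surface, so it divides $X$ into two sides. Progressive paths cross it in one direction only, from what we call its *lower* side to its *upper* side.

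A *box* is a relatively compact open set $N\subset X$ which $\phi$ maps one-to-one onto a convex set. Every compact arc of a leaf lies in a box, because $\phi$ is one-to-one on the arc and locally one-to-one near it. For $p\in N$ let

$$N_+(p)=N\cap\{h>h(p)\}.$$

Every point of $N_+(p)$ is reached from $p$ by a progressive path, namely a straight segment in the coordinate $\phi$.

**Lemma 1.** (i) *The set $P$ is open and connected, and is a union of leaves. We have $\Gamma\subset\partial P$. If a box $N$ contains $q\in\partial P$, then $N\cap P=N_+(q)$.*

(ii) *Two progressive paths in $X$ from $o$ to the same point are homotopic through progressive paths.*

*Proof.* (i) Let $p\in P$ lie in a box $N$. A progressive path to $p$ passes through some $p'\in N$ with $h(p')<h(p)$, so $N_+(p')\subset P$. Hence $P$ contains a neighbourhood of $p$ and all points of $N$ with $h\ge h(p)$. This shows that $P$ is open and a union of leaves, and it gives the formula for $N\cap P$. Every progressive path from $o$ begins in the connected set $N_+(o)$, where $N$ is any box about $o$, so $P$ is connected. Taking this box about an arc of $\Gamma$, and noting that $h>0$ on $P$, gives $\Gamma\subset\partial P$.

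(ii) Parametrize the paths $\gamma_0,\gamma_1$ by the value $\eta$ of $h$. For intermediate $\eta$, the leaf through $\gamma_0(\eta)$ separates their common initial point from their common end point. It therefore meets $\gamma_1$, necessarily at $\gamma_1(\eta)$. For $0\le\theta\le1$, let $\gamma_\theta(\eta)$ be the point of this leaf where

$$\phi=(1-\theta)\phi(\gamma_0(\eta))+\theta\phi(\gamma_1(\eta)).$$

This is continuous in $(\theta,\eta)$ by continuity of the flow, and each $\gamma_\theta$ is progressive. □

With $\kappa=w'(0)/w_0$, we have near $o$

$$\frac1{w_0^2\phi(t)}=\frac1t+\kappa+O(t). \tag{2.4}$$

Thus $D_T$ lifts into $N_+(o)$ for small $T$, and so $T^*>0$. On the other hand, $h>0$ on the lift of $D_{T^*}$. Letting $t\to0$ along $\partial D_T$ with $T<T^*$ therefore gives

$$1/T^*+\kappa\ge0. \tag{2.5}$$

### 2.3 The price at complex times

A *temperature on* an open set $O$ will mean a holomorphic solution of $u_t=u_{xx}$ on $\mathbb C\times O$. In this subsection the barriers and rebates need not be real. The first lemma is the classical solution of the non-characteristic Cauchy problem (compare [10]).

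**Lemma 2.** *If $c,R,g$ are holomorphic on $O$, there is exactly one temperature on $O$ with $u=R$ and $u_x=g$ on $x=c(t)$. If $|R|,|g+c'R|\le B$ and $|x-c|\le\delta$ on a closed disc in $O$ of radius $\varrho$ about $t$, then*

$$|u(x,t)|\le B(1+\delta)e^{\delta^2/\varrho}.$$

*Proof.* Take

$$u=\sum_{j\ge0}\partial_t^j\left[\frac{(x-c)^{2j}}{(2j)!}R+\frac{(x-c)^{2j+1}}{(2j+1)!}(g+c'R)\right].$$

Cauchy's estimates give locally uniform convergence and the bound. Termwise differentiation gives the equation and the data. The solution is unique because the equation and the data determine every $x$-derivative on the curve. □

We next make the standard change of variables for moving walls,

$$u(a+wy,t)=e^{\psi}(U+\ell),\qquad 0\le y\le1,$$

where

$$\psi=-\tfrac12w\left(a'y+\tfrac12w'y^2\right),\qquad \ell=(1-y)R_a+ye^{-\psi(1,t)}R_b.$$

Let $A=\partial_y^2$ on $L^2(0,1)$, with Dirichlet conditions, and let $ds=d\phi$. A temperature with boundary values $R_a,R_b$ then satisfies

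$$\frac{dU}{ds}=AU+QU+F, \tag{2.6}$$

$$Q=\tfrac14w^3w''y^2+\tfrac12w^3a''y-\tfrac14w^2a'^2-\tfrac12ww',\qquad F=Q\ell-w^2\ell_t.$$

Since $A$ is self-adjoint and negative, along a progressive path we have

$$d\|U\|\le\big(\|Q\|_\infty\|U\|+\|F\|\big)\,|ds|. \tag{2.7}$$

**Lemma 3.** *Let $p$ lie in a box $N$, put $s=\phi-\phi(p)$, and let $U_0\in L^2(0,1)$. There is exactly one temperature on $N_+(p)$ with boundary values $R_a,R_b$ for which $U\to U_0$ as $s\downarrow0$. This convergence also holds as $s\to0$ within $N_+(p)$.*

*Proof.* Uniqueness follows from (2.7) and the identity theorem. The operators $e^{sA}$ are contractions, strongly continuous for $\operatorname{Re}s\ge0$ and holomorphic for $\operatorname{Re}s>0$. Hence Picard iteration in

$$U(s)=e^{sA}U_0+s\int_0^1e^{(1-\theta)sA}(QU+F)(\theta s)\,d\theta \tag{2.8}$$

converges uniformly on $N_+(p)$ to a bounded holomorphic function with limit $U_0$ at $s=0$. Its sine coefficients satisfy $U_n'=-n^2\pi^2U_n+(QU+F)_n$. Thus $AU=U'-QU-F$, and $U$ is holomorphic with values in $H^2\cap H_0^1$.

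Let $u$ be the temperature of Lemma 2 which has the same Cauchy data on $x=a(t)$ as $e^\psi(U+\ell)$. The difference $\Delta=e^{-\psi}u(a+wy,t)-\ell-U$ satisfies

$$\Delta(y,s)=\int_0^y(y-y')(\Delta_s-Q\Delta)(y',s)\,dy'.$$

Iterating $j$ times, with Cauchy's estimate on $j$ equally spaced concentric discs, gives $|\Delta|\le C(Cj)^j/(2j)!$ locally. Hence $\Delta=0$. □

Apply Lemma 3 at $o$, with $U_0=e^{-\psi(y,0)}f(a_0+w_0y)-\ell(y,0)$. Finitely many further applications continue the result along any progressive path. By Lemma 1(ii) and the monodromy theorem, we obtain a temperature $u$ on $P$ with boundary values $R_a,R_b$. We call it the *price*.

For $\beta$ holomorphic in $W$, let $u^\beta$ denote the price after one of two changes: either $R_a$ is replaced by $R_a+\beta$, or $a,b$ are replaced by $a+t\beta,b+t\beta$. Neither change affects $P$. Write $\|\beta\|_H=\max_H|\beta|$.

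**Lemma 4.** *The price $u^\beta$ depends holomorphically on $\beta$ in each finite-dimensional affine space. For each progressive path $\gamma$ from $o$, there are a compact set $H\subset W$ and an open set $O\supset\gamma\setminus\{o\}$ such that, on each compact subset of $\mathbb C\times O$, the price $u^\beta$ is bounded in terms of $\|\beta\|_H$.*

*Proof.* The continuation along $\gamma$ uses finitely many boxes, which do not depend on $\beta$. Let $H$ be a compact neighbourhood of their projections. Then $Q$, $F$ and $U_0$ are holomorphic in $\beta$ and bounded in terms of $\|\beta\|_H$. Both properties pass through the iteration (2.8) and the series of Lemma 2. □

By Cauchy's estimates on complex lines, $u^\beta$ is also continuous in $\beta$. Moreover, the derivative $\dot u^\beta=\partial_\lambda u^{\lambda\beta}|_{\lambda=0}$ is linear in $\beta$, and is $O(\|\beta\|_H)$ on each compact subset of $\mathbb C\times O$.

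### 2.4 Reduction to Volterra equations

From now on $D_T\subset W$. The letter $T'$ denotes an arbitrary number in $(0,T)$, on which constants may depend.

For $g=\sum g_jt^j$ holomorphic in $W$, define the Borel transform

$$\hat g(\xi)=\sum_{j\ge1}\frac{g_j\xi^{j-1}}{4^j(j-1)!}=\frac1{2\pi i}\oint g(t)e^{\xi/4t}\frac{dt}{4t^2}.$$

As the contour we may take a circle concentric with $\partial D_{T'}$ and slightly larger. This shows that $\hat g(\xi)=O(e^{\xi/4T'})$ for $\xi\ge0$. Termwise integration for small $t$, followed by analytic continuation, gives

$$g(t)=g(0)+\int_0^\infty e^{-\xi/4t}\hat g(\xi)\,d\xi,\qquad t\in D_T. \tag{2.9}$$

For $c\in\{a,b\}$, write $c(t)=c_0+2tm_c(t)$, and let $k_c(z,\xi)$ be the Borel transform of $e^{zm_c(t)}$. The same contour shows that $k_c$ and each of its partial derivatives are

$$O\big(e^{C|z|+\xi/4T'}\big). \tag{2.10}$$

Suppose that (2.1) converges absolutely on $(0,T)$. We expand the square in (2.1), apply (2.9), and put $\zeta^2=z^2+\xi$. By (2.10) and Fubini's theorem, for $t\in D_T$,

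$$\begin{aligned}\sqrt{4\pi t}\,e^{tm_c^2}\,Gv(c(t),t)&=\int_{-\infty}^\infty e^{-z^2/4t}e^{zm_c(t)}v(c_0+z)\,dz\\&=\int_0^\infty e^{-\zeta^2/4t}(L_cv+K_cv)(\zeta)\,d\zeta,\end{aligned}$$

where

$$L_cv(\zeta)=e^{m_c(0)\zeta}v(c_0+\zeta)+e^{-m_c(0)\zeta}v(c_0-\zeta),$$

$$K_cv(\zeta)=2\zeta\int_{-\zeta}^\zeta k_c(z,\zeta^2-z^2)\,v(c_0+z)\,dz.$$

The same computation applies to $\sqrt{4\pi t}\,g(t)=\int e^{-z^2/4t}g(t)\,dz$ with $g=e^{tm_c^2}R_c$. Setting

$$\rho_c(\zeta)=2g(0)+2\zeta\int_{-\zeta}^\zeta\hat g(\zeta^2-z^2)\,dz,$$

we obtain

$$R_c(t)-Gv(c(t),t)=\frac{e^{-tm_c^2}}{\sqrt{4\pi t}}\int_0^\infty e^{-\zeta^2/4t}(\rho_c-L_cv-K_cv)\,d\zeta. \tag{2.11}$$

By uniqueness of Laplace transforms, (2.2) is equivalent to the Volterra system

$$L_cv+K_cv=\rho_c\quad\text{a.e. on }(0,\infty),\qquad c=a,b. \tag{2.12}$$

**Lemma 5.** *Let $v$ be a hedge on $(0,T)$. Then $Gv$ agrees with the price along every lifted segment from $0$ in $D_T$, for as long as the lift stays in $P$. In particular, the hedge is unique.*

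*Proof.* The functions $K_cv$ and $\rho_c$ are locally bounded. Starting from $I$ and reflecting repeatedly by means of (2.12), we find that $v$ is locally essentially bounded.

If $t\to0$ non-tangentially in the right half-plane and $x=x_0+O(t)$, the kernel in (2.1) has integral $1$ and is $O(|t|^{-1/2}e^{-(x_0-z)^2/C|t|})$. Hence

$$Gv(a+wy,t)\to v(a_0+w_0y)\quad\text{boundedly, for a.e. }y\in(0,1). \tag{2.13}$$

By the uniqueness in Lemma 3, $Gv=u$ in small sectors at $0$, and the identity theorem continues this equality along the segments. Finally, $Gv$ determines $v$. □

### 2.5 Existence up to the horizon

We prove Theorem 1(a). Since $T\le T^*$, the price is a temperature on $D_T$. We first remove its singularity at $t=0$ with an approximate solution of (2.12), and then recover the remainder by Laplace inversion.

Let $\mathcal G$ be the class of measurable functions on $\mathbb R$ bounded by $C_{T'}e^{z^2/4T'}$ for every $T'$. Let $\mathcal G_n$ consist of the functions which vanish on $(-\infty,0)$ and whose distributional derivatives of orders $0,\dots,n$ lie in $\mathcal G$. Functions of $\zeta>0$ are extended by zero. We drop the subscript $c$ when referring to pairs.

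*Step 1: inverting $L$.* Let $\chi$ be a polynomial of degree at most two with $\chi'(c_0)=m_c(0)$ for $c=a,b$. Then $\chi''=\kappa/2$, and the equation $L_cv=d_c$ reads

$$(e^\chi v)(c_0+\zeta)+(e^\chi v)(c_0-\zeta)=\tilde d_c(\zeta):=e^{\chi(c_0)+\kappa\zeta^2/4}d_c(\zeta).$$

A solution $v=Md$ which vanishes on $I$ is given by the locally finite sum

$$\begin{aligned}e^{\chi(z)}Md(z)=\sum_{j\ge0}\big[&\tilde d_b(z-b_0-2jw_0)-\tilde d_a(z-b_0-(2j+1)w_0)\\&+\tilde d_a(a_0-z-2jw_0)-\tilde d_b(a_0-z-(2j+1)w_0)\big].\end{aligned}$$

Let $d_a,d_b\in\mathcal G_n$. There are $O(1+|z|)$ non-zero terms. Since $1/T'+\kappa>0$ by (2.5), each term and its first $n$ derivatives are $O(e^{(1/T'+\kappa)(|z|+C)^2/4})$. Thus $Md$ and its first $n$ derivatives lie in $\mathcal G$.

As $Md$ vanishes on one side of $c_0$, the functions $\zeta\mapsto Md(c_0\pm\zeta)$, $\zeta>0$, lie in $\mathcal G_n$. Differentiating the integral defining $K_c$ and using (2.10), we get $K_cMd\in\mathcal G_{n+1}$.

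*Step 2: an approximate hedge.* Let $e^\chi v_0$ be the extension of $e^\chi f$ which is odd about both $a_0$ and $b_0$. Then $Lv_0=0$, and $v_0\in\mathcal G$ by (2.5). Put

$$d^{(n)}=\rho-(L+K)v_n,\qquad v_{n+1}=v_n+Md^{(n)}.$$

Each $v_n$ lies in $\mathcal G$ and equals $f$ on $I$. Since $d^{(0)}\in\mathcal G_0$ and $d^{(n+1)}=-KMd^{(n)}$, we have $d^{(n)}\in\mathcal G_n$.

If $d\in\mathcal G_n$ with $n\ge2$, its $j$-th derivative is $O(\zeta^{n-j})$ at $0$ for $j\le n$. Hence $(d/\zeta)'\in\mathcal G_{n-2}$, and

$$\int_0^\infty e^{-\zeta^2/4t}d(\zeta)\,d\zeta=2t\int_0^\infty e^{-\zeta^2/4t}\,\big(d(\zeta)/\zeta\big)'\,d\zeta.$$

Apply this six times in (2.11). It follows that the temperature $\tilde u=u-Gv_{12}$ has boundary values $O(|t|^5)$ on each $D_{T'}$.

*Step 3: estimating the remainder.* Let $T'<T''<T$, and let $t\in D_{T'}$ be small. We use two facts.

* The set $D_{T''}$ contains a disc about $t$ of radius $|t|^2/C$. Thus each differentiation costs at most a factor $C|t|^{-2}$.
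* The progressive path from $0$ to $t$ on which $\phi=\theta\phi(t)$, $0<\theta\le1$, lies in $D_{T''}$. Indeed, (2.4) gives $\operatorname{Re}(1/w_0^2\phi(t))\ge1/T'+\kappa-o(1)>0$. Division by $\theta$ increases the left side, and (2.4) then applies again at each point of the path.

Write (2.6) for $\tilde u$. By the first fact, its forcing term is $O(|t|^3)$. By (2.13), applied to $v_{12}$, the unknown $\tilde U$ tends to $0$ at the start of the path just described. So (2.7) gives $\|\tilde U\|=O(|t|^4)$.

Consequently $d\tilde U/ds$ and $A\tilde U$ are $O(|t|^2)$, and hence so is $\tilde u_x(a(t),t)$. Lemma 2, with $\varrho=|t|^2/C$ and $\delta=C|t|$, now gives $\tilde u(x,t)=O(|t|^2)$ for $|x-a_0|\le|t|$. Therefore $\tilde u_x(a_0,t)=O(|t|)$.

*Step 4: inversion.* The functions

$$\sqrt{4\pi t}\,\tilde u(a_0,t),\qquad 2t\sqrt{4\pi t}\,\tilde u_x(a_0,t)$$

are holomorphic in $p=1/4t$ and are $O(|p|^{-5/2})$ in every half-plane $\operatorname{Re}p\ge1/4T'$. By the Bromwich formula, they are the Laplace transforms of continuous functions $y_1(\xi),y_2(\xi)$ which are $O(e^{\xi/4T'})$. Define

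$$\tilde v(a_0\pm\zeta)=\zeta y_1(\zeta^2)\pm y_2(\zeta^2),\qquad\zeta>0.$$

Then $\tilde v\in\mathcal G$, and $G\tilde v$ has the same Cauchy data as $\tilde u$ on $x=a_0$. Thus $G\tilde v=\tilde u$. Since $\tilde U\to0$, (2.13) shows that $\tilde v=0$ on $I$. The real part of $v_{12}+\tilde v$ is the required hedge. □

### 2.6 Non-existence beyond the horizon

We prove Theorem 1(b) and (c) together.

For $T>T^*$, there is a $t\in D_T$ such that $[0,t]\subset W^*$ and the lift of $[0,t]$ ends outside $P$. If $w$ has no zero in $D_T$, this follows from (2.3). Otherwise, take a zero $t_1\in D_T$, of order $j$, with no zero on $[0,t_1)$. For $t$ near $t_1$ and off the line through $0$ and $t_1$, the segment $[0,t]$ lies in $W^*$ and $\phi(t)\sim C(t-t_1)^{1-2j}$ with $C\neq 0$. Hence $h(t)<0$ for some such $t$.

The lift begins in $P$. Let $q$ be its first point after $o$ on $\partial P$. Let $N=\{|s|<4\delta\}$, where $s=\phi-\phi(q)$, be a box which projects one-to-one into $D_T$. By Lemmas 1 and 5, the existence of a hedge implies that

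$$u\text{ extends from }N_+(q)\text{ to a temperature on }N. \tag{2.14}$$

**Lemma 6.** *If $q\in\Gamma$ and (2.14) holds, then the price extends to a temperature near $o$. In particular, $f$ agrees almost everywhere with an entire function.*

*Proof.* Take a box $N'$ about the arc of $\Gamma$ from $o$ to $q$, and a point $p$ close to $q$ with $h(p)<0$. Apply Lemma 3 in $N'$, using the value at $p$ of the extension (2.14). The resulting temperature agrees with that extension near $q$, and hence with $u$ on $N'_+(o)$. Its domain $N'_+(p)$ contains $o$. □

This settles the case $q\in\Gamma$. In (b), the number $R_a(0)$ must be the value at $a_0$ of the entire function just found, which confines $R_a$ to a closed hyperplane. In (c), the extension near $o$ is non-zero and is determined by $f$ alone, through its Taylor series in $t$. Each admissible $\beta$ gives a distinct prime factor $x-a(t)-t\beta(t)$ of its germ at $(a_0,0)$, so there are only finitely many such $\beta$.

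Suppose from now on that $q\notin\Gamma$, and that (2.14) holds for $u^\beta$ for a non-meagre set of $\beta\in\mathcal A$. We shall reach a contradiction. Let $\alpha$ be the segment $0\le s\le\delta$ in $N$, and let $\gamma$ be a progressive path from $o$ to the point $s=\delta$.

*Step 1: a linear estimate.* Expand $(u^\beta,u^\beta_x)$ at $x=0$ in powers of $(s-\delta)/2\delta$, with coefficients $e_j(\beta)\in\mathbb C^2$. These are continuous in $\beta$, and (2.14) makes them bounded in $j$. So one of the closed sets

$$\{\beta\in\mathcal A:\sup_j|e_j(\beta)|\le n\},\qquad n=1,2,\dots,$$

has an interior point. After absorbing that point into the data, we may assume that it is $\beta=0$.

Fix $\beta\in\mathcal A$. The entire functions $\lambda\mapsto e_j(\lambda\beta)$ are bounded by $n$ on some real interval $[-\epsilon,\epsilon]$. By Lemma 4, they are bounded by $C^{j+1}$ on $|\lambda|\le\epsilon$. Apply the two-constants theorem in the upper and lower half-discs. For each $\theta>0$, it bounds them by $nC^{\theta(j+1)}$ on a disc about $0$ which does not depend on $j$. Hence

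$$\limsup_{j\to\infty}\big|\partial_\lambda e_j(\lambda\beta)|_{\lambda=0}\big|^{1/j}\le1.$$

By Lemma 2, $\dot u^\beta$ extends to a temperature on $\{|s-\delta|<2\delta\}$, which contains $\alpha$. By linearity the same holds for every $\beta$ holomorphic in $W$. The closed graph theorem shows that the extension depends continuously on $\beta$. Together with Lemma 4, this gives a single compact set $H\subset W$ such that

$$\max_{0\le y\le1}\big|\dot u^\beta(a+wy,p)\big|\le C_p\|\beta\|_H\qquad\text{for all }p\in(\alpha\cup\gamma)\setminus\{o\}. \tag{2.15}$$

The boundary values of $\dot u^\beta$ on $P$ are $\beta g_a$ and $\beta g_b$. Here $(g_a,g_b)=(1,0)$ in case (b), and $g_c=-t\,u_x(c(t),t)$ in case (c). In both cases $g_a\not\equiv0$: in (c), Lemma 2 would otherwise give $u=0$ and hence $f=0$.

*Step 2: arcs which escape.* Parametrize $\alpha$ and $\gamma$ by $h$. Call $\eta\in[h(q),h(q)+\delta]$ *linked* if $\gamma(\eta)$ and $\alpha(\eta)$ lie on one leaf. The arc between them then has flow time $\operatorname{Im}[\phi(\alpha(\eta))-\phi(\gamma(\eta))]$, which is continuous in $\eta$. By continuity of the flow and local injectivity of $\phi$, the linked values form a relatively open set.

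The top value is linked. The bottom one is not, since $q\notin P\cup\Gamma$. Let $\eta^*$ be the largest value which is not linked. For $\eta>\eta^*$ the connecting arc lies in $P$, and we denote its projection to $W$ by $J_\eta$.

The arcs $J_\eta$ do not all lie in one compact subset of $W$. If they did, they would converge, as $\eta\downarrow\eta^*$, to a trajectory of $\dot t=iw^2$. This trajectory would avoid the zeros of $w$, which are rest points, and its lift would link $\eta^*$.

Each non-degenerate $J_\eta$ is a simple arc. Otherwise there would be a periodic orbit, along which the tangent $iw^2$ has winding number $\pm1$. But the winding number of a square is even.

Let $\omega$ map $W$ conformally onto the unit disc or onto $\mathbb C$. Choose $r_1<\sup|\omega|$ so that $|\omega|<r_1$ on $H$ and on the projections of $\alpha$ and $\gamma$. Choose $\eta_1>\eta^*$ so that the maximum $r_2$ of $|\omega|$ on the compact set $\bigcup_{\eta\ge\eta_1}J_\eta$ exceeds $r_1$.

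This maximum is attained at an interior point $t^*$ of one of the arcs, which we call $J$. Take a small disc $B$ about $t^*$, in the coordinate $\phi$, which meets $J$ only in a diameter and on which $|\omega|>r_1$. Let $B_+$ and $B_-$ be its halves on the upper and lower sides of $J$. If $B$ is small enough, the arcs of higher level cover $B_+$, so $|\omega|\le r_2$ on $B\setminus B_-$. Since $\omega$ is an open map,

$$B_-\text{ contains points at which }|\omega|>r_2. \tag{2.16}$$

*Step 3: a singular adjoint solution.* Take a box in $P$ about the lift of $J$, and shrink $B$ so that its lift lies in this box. Choose $t_1\in B_+$ with $g_a(t_1)\ne0$. Apply Lemma 3 at $t_1$ with time reversed, zero rebates and $U_0=1-y$. On the part of the box where $h<h(t_1)$, this gives a holomorphic solution $Z$ of $Z_t+Z_{xx}=0$ which vanishes on both barriers. Put

$$\mu(t)=g_a(t)Z_x(a(t),t)-g_b(t)Z_x(b(t),t).$$

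We claim that $\mu$ is unbounded near $t_1$. For real $s\downarrow0$, the sine expansion gives $\|\partial_ye^{sA}\|_{L^2\to L^\infty}=O(s^{-3/4})$. So the integral term in (2.8) has bounded $y$-derivative. The $y$-derivatives of $e^{sA}(1-y)$ at $y=0$ and $y=1$ are

$$2\sum_{n\ge1}e^{-n^2\pi^2s}\qquad\text{and}\qquad2\sum_{n\ge1}(-1)^ne^{-n^2\pi^2s}.$$

The first tends to infinity and the second is bounded, which proves the claim.

*Step 4: the contradiction.* Green's identity gives

$$\frac d{dt}\int_{a(t)}^{b(t)}\dot u^\beta Z\,dx=\beta\mu.$$

Integrate along $J$ and use (2.15) at its two ends. We obtain $|\int_J\beta\mu\,dt|\le C\|\beta\|_H$ for every $\beta$ holomorphic in $W$. Now consider

$$\Phi(\zeta)=\int_J\frac{\mu(t)\,dt}{\zeta-\omega(t)},\qquad \Psi(\zeta)=\sum_{j\ge0}\zeta^{-j-1}\int_J\omega^j\mu\,dt.$$

The function $\Phi$ is holomorphic off $\omega(J)$. By the last estimate with $\beta=\omega^j$, the function $\Psi$ is holomorphic for $|\zeta|>r_1$. The two agree for $|\zeta|>r_2$, and so, by (2.16), they agree on $\omega(B_-)$.

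By the jump formula for Cauchy integrals, $\omega'\cdot(\Phi-\Psi)\circ\omega$ is a holomorphic function on $B_+$ with boundary values $\pm2\pi i\mu$ on $B\cap J$. It therefore equals $\pm2\pi i\mu$ on $B_+\cap\{h<h(t_1)\}$. Thus $\mu$ is bounded near $t_1$, contrary to Step 3. This completes the proof of Theorem 1. □

### 2.7 Special boundaries

We now take $W=\mathbb C$. The lower barrier may be any entire function that is real on the real axis.

**Theorem 2.** (i) *If $w=w_0e^{\kappa t}$, then $T^*=3\pi/(2\kappa)$ for $\kappa>0$, and $T^*=1/|\kappa|$ for $\kappa<0$.*

(ii) *If $w$ is a polynomial with $w(0)>0$, then $T^*=\infty$ if and only if $w$ has degree at most two and non-negative coefficients.*

*Proof.* (i) By scaling we may take $w=e^{\pm t}$.

For $w=e^t$ we have $\phi=(1-e^{-2t})/2$. This maps the strip $|\operatorname{Im}t|<\pi/2$ conformally onto $\mathbb C\setminus[\frac12,\infty)$, which is starlike about $0$. Since $h>0$ for $\operatorname{Re}t>0$, the right half of the strip lies in $P$.

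Each strip $\pi/4<\pm\operatorname{Im}t<3\pi/4$ is mapped conformally onto $\operatorname{Re}\phi>\frac12$, and contains points of $P$ with $h$ arbitrarily close to $\frac12$. So these strips also lie in $P$. The lines $\operatorname{Im}t=\pm3\pi/4$ are leaves with $o$ on their upper side, so they do not meet $P$. Since $D_T$ has radius $T/2$, we get $T^*=3\pi/2$.

For $w=e^{-t}$, the function $\phi=(e^{2t}-1)/2$ again maps $|\operatorname{Im}t|<\pi/2$ conformally onto a domain starlike about $0$. If $x+iy\in D_1$, then $y^2<x-x^2$, so

$$\cos2y\ge1-2y^2>1-2x+2x^2\ge e^{-2x}.$$

Hence $h>0$ on $D_1$, and $T^*\ge1$. The reverse inequality is (2.5).

(ii) Suppose that $T^*=\infty$. Then $w$ has no zero in the right half-plane, so its coefficients are non-negative. Suppose also that its degree $d$ is at least $3$, and put $m=2d-1$. For large $t$ in the right half-plane,

$$\phi=\phi_\infty-\zeta^{-m},\qquad \phi_\infty=\int_0^\infty\frac{dt}{w^2},\qquad\zeta=Ct\,(1+O(1/t)),\quad C>0.$$

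Follow the positive axis, and then a large circle $|\zeta|=\text{const}$, to the point $q$ where $\arg\zeta=3\pi/(2m)<\pi/2$. Before reaching $q$, this path meets the level $h=\phi_\infty$ only where $\arg\zeta=\pi/(2m)$.

The rays with these two arguments are ends of leaves. Along the first, $\operatorname{Im}\phi$ decreases to $0$, and along the second it increases to $0$. Since $\operatorname{Im}\phi$ is monotone on a leaf, the two leaves are distinct. The path therefore first meets the leaf of $q$ at $q$ itself, and it arrives with $h>\phi_\infty$. So $o$ lies on the upper side of that leaf, and $q\notin P$. This contradicts $T^*=\infty$.

Conversely, suppose that the coefficients are non-negative. If $d\le1$, then (2.4) holds with no error term and $\kappa\ge0$. Thus $\phi$ maps the right half-plane onto a disc or half-plane in $\operatorname{Re}\phi>0$ with $0$ on its boundary. Straight segments in $\phi$ then give the required paths.

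If $d=2$, scale so that $w=1+2pt+t^2$ with $p\ge0$. Then $w$ maps the quadrant $\operatorname{Re}t>-p$, $\operatorname{Im}t>0$ conformally onto the upper half-plane. This quadrant together with $[0,\infty)$ is convex and contains no zero of $w$, so we identify it with its lift. The set $P$ contains a neighbourhood of $(0,\infty)$. By symmetry, it suffices to reach each $t$ with positive real and imaginary parts.

If $\operatorname{Re}w(t)>0$, then $0<\arg w<\pi/2$ on the vertical segment between $t$ and the real axis, so the upward direction is progressive there.

If $\operatorname{Re}w(t)\le0$, use the coordinate $\zeta=-1/w$. Then $d\phi=d\zeta/w'$, with $0<\arg w'<\pi/2$ in the quadrant. We have $\zeta(1)<0$, $\operatorname{Re}\zeta(t)\ge0$ and $\operatorname{Im}\zeta(t)>0$. For small $\epsilon>0$, the segment from $\zeta(1+i\epsilon)$ to $\zeta(t)$ therefore has its direction in $(0,\pi/2)$, and so is progressive. □

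When the obstruction lies on $\Gamma$, no genericity is needed. The next result applies to every call or put struck strictly between the barriers at expiry.

**Theorem 3.** *Suppose that $f$ does not agree almost everywhere with an entire function, and let the rebates be any entire functions, possibly zero.*

(i) *If $w'(0)<0$, there is no hedge on $(0,T)$ for $T>w_0/|w'(0)|$, even if the barriers never meet.*

(ii) *Let*

$$w_n(t)=\exp\left(-\frac{\sin(n^3t)}{2\cosh n}\right),\qquad n=1,2,\dots.$$

*Then $w_n\to1$ uniformly on $\mathbb R$, with all derivatives. For $w=w_n$ there is no hedge on $(0,T)$ when $T>C/n$, where $C$ is an absolute constant.*

*Proof.* By Lemmas 5 and 6, it suffices to find a segment from $0$ in $D_T$ whose lift first leaves $P$ at a point of $\Gamma$.

(i) By (2.4), $D_T$ contains points arbitrarily near $0$ at which $h<0$. In a small box about $o$, the set $P$ is $\{h>0\}$, and $\{h=0\}$ lies in $\Gamma$. The segment to such a point is therefore as required.

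(ii) The convergence holds because $n^{3j}/\cosh n\to0$ for each $j$. In the strip $|\operatorname{Im}t|\le n^{-2}$ we have $|\sin(n^3t)|\le\cosh n$, and so

$$e^{-1}\cos1\le\operatorname{Re}\phi'\le e.$$

Horizontal lines in the strip are thus progressive, and each contains exactly one zero of $h$. These zeros form an arc of $\Gamma$, and the part of the strip to its right lies in $P$. Moreover,

$$-h(in^{-2})=\int_0^{n^{-2}}\sin\left(\frac{\sinh(n^3y)}{\cosh n}\right)dy$$

lies between two positive constant multiples of $n^{-3}$. Hence the arc contains a point $t_n=x_n+in^{-2}$ with $x_n$ of exact order $n^{-3}$. Then $\operatorname{Re}(1/t_n)\ge n/C$, so $t_n\in D_T$ for $T>C/n$. The segment $[0,t_n]$ is as required. □

## 3. Discussion

For entire log-barriers and rebates, the integral equations of [1] are solvable for all data exactly up to the horizon (2.3), which corresponds to a time to expiry of $2T^*/\sigma^2$. Within that range the hedge is determined by the Volterra system (2.12). Barriers in a constant ratio can be hedged at every maturity, however curved they are. By Theorem 3(ii), however, this property is destroyed by changes in the ratio which are arbitrarily small, together with all their derivatives, at real times. The obstruction concerns the hedge only: the barrier option itself has a price for as long as the barriers stay apart.

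Some genericity is unavoidable in Theorem 1(b), since the data $f=R_a=R_b=1$ have the hedge $v=1$ for all barriers and all $T$. For a prescribed pair of barriers with zero rebates, we have proved failure only when the obstruction lies on $\Gamma$, as in Theorem 3. In other cases, such as $w=e^t$, Theorem 1(c) shows that $T^*$ is exact for generic barriers with the given ratio, but it does not identify the exceptional ones.
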